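# A Reflection Proof of the Mistake Bound for Budgeted Multiclass Passive-Aggressive Learning

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The budgeted multiclass passive-aggressive (BMPA) algorithm of Wu, Lu, and Hang learns a kernel-based classifier online while storing a bounded number of instances. Its main guarantee is a relative mistake bound that holds for every removal strategy. We give a short geometric proof of this bound, with the same assumptions and constants. When the learner's past losses are appended to its model as extra coordinates, each passive-aggressive update becomes a reflection onto the competitor's side of a hyperplane. Only a removal can then increase the distance to the competitor, and the bound follows from the triangle inequality. The proof uses no earlier mistake bound, solves no quadratic inequality, and tunes no parameter.

**INDEX TERMS** Budgeted algorithm, online multiclass classification, passive-aggressive learning, reflection, relative mistake bound, reproducing kernel Hilbert space.

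## I. INTRODUCTION

An online classifier predicts the label of an instance, observes the correct label, and revises its model. The multiclass passive-aggressive (MPA) algorithm makes the smallest revision that puts the correct class at least one unit ahead of its strongest rival [2]. With a kernel, each revision stores another instance. Wu *et al.* [1] proposed BMPA to cap this storage. When the budget is exceeded, it removes one instance and projects its contribution onto the span of the others.

Theorem 1 of [1] bounds the number of mistakes of BMPA in terms of the norm of an arbitrary competitor, the losses of that competitor, and the projection errors. The usual route to such a bound tracks the distance between the learner and the competitor. On nonseparable data, however, even an ordinary MPA update can increase this distance. The resulting inequality has the learner's losses on both sides, and further work is needed to extract a bound from it.

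In this paper, we track a distance that the MPA update cannot increase. Our contributions are the following.

1) We introduce a reflection perspective, in which the losses are coordinates of the learner's state and the MPA update is a reflection.
2) We derive the full theorem of [1] from this perspective, including its version for the cumulative squared loss.
3) We observe that the same proof allows projection errors to cancel and covers every budget maintenance step that does not increase the norm of the model.

Section II discusses related work, and Section III defines the algorithm. Section IV presents the reflection perspective, Section V states the bound, and Section VI concludes. The complete proofs are in the Appendix.

## II. RELATED WORK

### A. ONLINE LEARNING

The closest analysis is that of Crammer *et al.* [2, Lemma 1 and Theorem 3], who treat passive-aggressive (PA) learning without a budget. They bound the progress of each round in terms of the losses of the learner and the competitor, and sum over rounds. They then separate the two loss sequences by the Cauchy–Schwarz inequality and estimate the larger root of a quadratic. Manwani and Chandra [3] follow the same route for ranking.

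The ingredients of our proof are classical. Adding one coordinate per example to make data separable is due to Klasner and Simon [4] and Freund and Schapire [5]. Crammer *et al.* [2] note that *projecting* in such an enlarged space gives a different algorithm, PA-II. Reflecting in a violated linear constraint, which does not increase the distance to any feasible point, goes back to the relaxation method of Agmon [6] and Motzkin and Schoenberg [7]. For adaptive filters, the energy conservation relation plays a similar role [8]. The observation used here is that, for one scaling of the extra coordinates, the *unmodified* MPA update is a reflection and these coordinates record its losses. We are not aware of an earlier proof of a PA bound along these lines.

### B. KERNEL-BASED ONLINE LEARNING

Splitting a budgeted round into an ordinary update and a removal is standard. It appears in the analyses of the Forgetron [9] and of budgeted stochastic gradient descent [10], and we take the splitting for BMPA from [1]. Projection was used earlier to control the model size in the Projectron [11] and in binary budgeted PA learning [12].

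The proof in [1] is deferred to an appendix that was not part of the version available to us. TABLE 1 therefore compares our proof with the simplest other proof we know, namely the argument of [2] with a removal term added.

**TABLE 1.** Comparison between the two arguments.

| | Argument of [2] with removals | This paper |
|---|---|---|
| MPA update | Progress estimate involving both losses | Distance does not increase |
| Removal | One inner-product estimate | The same estimate |
| After $T$ rounds | Learner's losses on both sides | Explicit bound on the distance between the loss vectors |
| Conclusion | Cauchy–Schwarz over rounds, then solving a quadratic | Triangle inequality |

## III. PROBLEM SETTING

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k:\mathcal X\times\mathcal X\to\mathbb R$, so that $\langle h,k(x,\cdot)\rangle_{\mathcal H}=h(x)$ for all $h\in\mathcal H$. Let $(x_1,y_1),\dots,(x_T,y_T)$ be examples with $y_t\in\mathcal Y=\{1,\dots,m\}$, $m>2$, and $k(x_t,x_t)=R^2$, $R>0$.

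A discriminant is an element $f=(f^1,\dots,f^m)$ of $\mathcal H^m$. We give this space the inner product $\langle f,g\rangle=\sum_s\langle f^s,g^s\rangle_{\mathcal H}$ and the induced norm $\|\cdot\|$. The hinge loss is

$$
\ell(f;(x,y))=\max\Big\{0,\;1-f^y(x)+\max_{s\ne y}f^s(x)\Big\}. \tag{1}
$$

### A. MPA UPDATE

On round $t$, the learner holds $f_t^s=\sum_{i\in\mathcal I_t}\alpha^s_{i,t}k(x_i,\cdot)$, starting from $f_1=0$ and $\mathcal I_1=\emptyset$. It predicts a class with the highest score $f_t^s(x_t)$ and suffers the loss $\ell_t=\ell(f_t;(x_t,y_t))$. Let $s_t$ be a highest-scoring class other than $y_t$. With $\delta$ denoting the Kronecker delta, the MPA update is

$$
\bar f_t=f_t+\ell_tu_t,\qquad
u_t^s=\frac{\delta_{s,y_t}-\delta_{s,s_t}}{2R^2}\,k(x_t,\cdot). \tag{2}
$$

The index $t$ joins the index set if $\ell_t>0$.

### B. BUDGET MAINTENANCE

Let $B$ be the budget and $J=\{t\le T:\ell_t>0\}$. If $t\in J$ and $|\mathcal I_t|=B$, BMPA selects some $r_t\in\mathcal I_t$, by any rule, and sets $\mathcal I_{t+1}=(\mathcal I_t\setminus\{r_t\})\cup\{t\}$. The new discriminant is

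$$
f_{t+1}=\bar f_t-\Delta f_t,\qquad
\Delta f_t^s=\alpha^s_{r_t,t}\big(k(x_{r_t},\cdot)-\mathcal P_t[k(x_{r_t},\cdot)]\big), \tag{3}
$$

where $\mathcal P_t$ is the orthogonal projection onto $V_t=\operatorname{span}\{k(x_j,\cdot):j\in\mathcal I_{t+1}\}$. On all other rounds nothing is removed, and we put $\Delta f_t=0$ and $f_{t+1}=\bar f_t$.

## IV. REFLECTION PERSPECTIVE

Fix a competitor $g\in\mathcal H^m$ and let $\ell_t^*=\ell(g;(x_t,y_t))$. We attach one real coordinate per round to each discriminant. That is, we work in $\mathcal H^m\times\mathbb R^T$ with the inner product

$$
\langle (f;\boldsymbol a),(h;\boldsymbol b)\rangle_+=2R^2\langle f,h\rangle+\boldsymbol a\cdot\boldsymbol b \tag{4}
$$

and the induced norm $\|\cdot\|_+$. The learner carries the losses it has suffered so far, and the competitor carries all of its own:

$$
\begin{aligned}
F_t&=(f_t;\ \ell_1,\dots,\ell_{t-1},0,\dots,0),\\
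\bar F_t&=(\bar f_t;\ \ell_1,\dots,\ell_t,0,\dots,0),\\
G&=(g;\ \ell_1^*,\dots,\ell_T^*).
\end{aligned} \tag{5}
$$

Consider the score difference $f^{y_t}(x_t)-f^{s_t}(x_t)$ plus the coordinate $a_t$. On a round with positive loss, the MPA update moves this quantity from $1-\ell_t$ to $1+\ell_t$. For the competitor it is always at least $1$. This suggests the following proposition.

*Proposition 1: If $\ell_t>0$, then $\bar F_t$ is the mirror image of $F_t$ in the hyperplane*

$$
\{(f;\boldsymbol a): f^{y_t}(x_t)-f^{s_t}(x_t)+a_t=1\}. \tag{6}
$$

*Moreover, $\|\bar F_t-G\|_+\le\|F_t-G\|_+$ on every round.*

Appendix A contains the proof.

## V. THEORETICAL ANALYSIS

By Proposition 1, only removals can move the learner away from $G$. The final distance to $G$ in turn controls the learner's losses, because they are coordinates of $F_{T+1}$. This yields the theorem of Wu *et al.* [1, Theorem 1].

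*Theorem 1: In the setting of Section III, let $M$ be the number of prediction mistakes of BMPA under any removal strategy. For every $g\in\mathcal H^m$, both $M$ and $\sum_{t=1}^T\ell_t^2$ are at most*

$$
\left(R\sqrt{2\sum_{s=1}^m\|g^s\|_{\mathcal H}^2}
+2\sqrt{\sum_{t=1}^T(\ell_t^*)^2}
+2R\sqrt{\Big(\sum_{s=1}^m\|g^s\|_{\mathcal H}^2\Big)^{\frac12}
\sum_{t\in J:|\mathcal I_t|=B}\Big(\sum_{s=1}^m\|\Delta f_t^s\|_{\mathcal H}^2\Big)^{\frac12}}\right)^2. \tag{7}
$$

Appendix B contains the proof. Each term has a geometric source. The initial distance to $G$ accounts for the first term and half of the second. The triangle inequality supplies the other half, and the removals supply the third term.

*Remark 1:* The proof uses the removal step only through $\|f_{t+1}\|\le\|\bar f_t\|$. It therefore covers any budget maintenance with this property, with $\Delta f_t=\bar f_t-f_{t+1}$ summed over all rounds. Furthermore, the right side of (11) can be replaced by $4R^2\langle g,\Delta f_t\rangle$. Summing this over $t$ before estimating it replaces $\sum_t\|\Delta f_t\|$ in (7) by $\|\sum_t\Delta f_t\|$, which is never larger.

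*Remark 2:* In the bound on $\sum_t\ell_t^2$, the factor $2$ in the second term is optimal. Take $B\ge T$, repeat one instance with labels $1,2,1,2,\dots$, and break the first tie by $s_1=2$. The scores then alternate between $\pm(\frac12,-\frac12,0,\dots,0)$, so the losses are $1,2,2,\dots$ and $\sum_t\ell_t^2=4T-3$. For $g=0$, the bound (7) equals $4T$.

## VI. CONCLUSION

Once the losses are included in the learner's state, a BMPA round with positive loss is a reflection, followed by a projection if the budget is exceeded. The reflection never increases the distance to the competitor, and the projection increases its square by at most a fixed multiple of the projection error. These two facts and the triangle inequality give the relative mistake bound of [1] with its original constants.

## APPENDIX

### A. PROOF OF PROPOSITION 1

If $\ell_t=0$, then $\bar F_t=F_t$. Suppose $\ell_t>0$, and let $N=(u_t;\boldsymbol e_t)$, where $\boldsymbol e_t$ is the $t$-th unit vector. Then $\bar F_t=F_t+\ell_tN$, and the reproducing property gives

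$$
\langle (f;\boldsymbol a),N\rangle_+=f^{y_t}(x_t)-f^{s_t}(x_t)+a_t. \tag{8}
$$

Evaluating (8) at $N$, $F_t$, and $G$, and using (1) for the last two, we get

$$
\langle N,N\rangle_+=\tfrac12+\tfrac12+1=2,\qquad
\langle F_t,N\rangle_+=1-\ell_t,\qquad
\langle G,N\rangle_+\ge1. \tag{9}
$$

The update thus moves along the normal $N$ of (6), from level $1-\ell_t$ to level $1+\ell_t$. It is the reflection onto the side containing $G$, and

$$
\|\bar F_t-G\|_+^2-\|F_t-G\|_+^2=2\ell_t\big(1-\langle G,N\rangle_+\big)\le0.\qquad\blacksquare \tag{10}
$$

### B. PROOF OF THEOREM 1

On a removal round, $f_{t+1}^s\in V_t$ and $\Delta f_t^s\perp V_t$ for every $s$. Hence $\|f_{t+1}\|\le\|\bar f_t\|$ on all rounds. Since $F_{t+1}$ and $\bar F_t$ have the same loss coordinates,

$$
\begin{aligned}
\|F_{t+1}-G\|_+^2-\|\bar F_t-G\|_+^2
&=2R^2\big(\|f_{t+1}\|^2-\|\bar f_t\|^2+2\langle g,\Delta f_t\rangle\big)\\
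&\le4R^2\|g\|\,\|\Delta f_t\|.
\end{aligned} \tag{11}
$$

Write $\boldsymbol\ell=(\ell_t)_{t\le T}$, $\boldsymbol\ell^*=(\ell_t^*)_{t\le T}$, and $E=\sum_t\|\Delta f_t\|$. Starting from $F_1=0$ and applying Proposition 1 and (11) on each round gives

$$
\|\boldsymbol\ell-\boldsymbol\ell^*\|_2^2\le\|F_{T+1}-G\|_+^2
\le\underbrace{2R^2\|g\|^2+\|\boldsymbol\ell^*\|_2^2}_{\|G\|_+^2}+4R^2\|g\|E. \tag{12}
$$

A mistake on round $t$ implies $\ell_t\ge1$. By the triangle inequality, (12), and the subadditivity of the square root,

$$
\sqrt M\le\|\boldsymbol\ell\|_2\le\|\boldsymbol\ell^*\|_2+\|\boldsymbol\ell-\boldsymbol\ell^*\|_2
\le\sqrt2\,R\|g\|+2\|\boldsymbol\ell^*\|_2+2R\sqrt{\|g\|E}.
$$

The square of the right side is (7). $\blacksquare$

## REFERENCES

[1] C.-H. Wu, H. H.-S. Lu, and H.-M. Hang, "Budgeted passive-aggressive learning for online multiclass classification," *IEEE Access*, vol. 8, 2020, doi: 10.1109/ACCESS.2020.3040816.

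[2] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer, "Online passive-aggressive algorithms," *J. Mach. Learn. Res.*, vol. 7, pp. 551–585, 2006.

[3] N. Manwani and M. Chandra, "Exact passive-aggressive algorithms for learning to rank using interval labels," 2018, *arXiv:1808.06107*.

[4] N. Klasner and H. U. Simon, "From noise-free to noise-tolerant and from on-line to batch learning," in *Proc. COLT*, 1995.

[5] Y. Freund and R. E. Schapire, "Large margin classification using the perceptron algorithm," *Mach. Learn.*, vol. 37, no. 3, pp. 277–296, 1999.

[6] S. Agmon, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 382–392, 1954.

[7] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Canad. J. Math.*, vol. 6, pp. 393–404, 1954.

[8] A. H. Sayed, T. Y. Al-Naffouri, and V. H. Nascimento, "Energy conservation in adaptive filtering," in *Nonlinear Signal and Image Processing: Theory, Methods, and Applications*, K. E. Barner and G. Arce, Eds. CRC Press, 2003, pp. 1–35.

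[9] O. Dekel, S. Shalev-Shwartz, and Y. Singer, "The Forgetron: A kernel-based Perceptron on a budget," *SIAM J. Comput.*, vol. 37, no. 5, pp. 1342–1372, 2008.

[10] Z. Wang, K. Crammer, and S. Vucetic, "Breaking the curse of kernelization: Budgeted stochastic gradient descent for large-scale SVM training," *J. Mach. Learn. Res.*, vol. 13, pp. 3103–3131, 2012.

[11] F. Orabona, J. Keshet, and B. Caputo, "Bounded kernel-based online learning," *J. Mach. Learn. Res.*, vol. 10, pp. 2643–2666, 2009.

[12] Z. Wang and S. Vucetic, "Online passive-aggressive algorithms on a budget," in *Proc. AISTATS*, 2010, pp. 908–915.
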